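# An Exponential Depth Hierarchy for Equivalent Transformations That Approximation Cannot Detect

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network can be replaced by one that agrees with it everywhere, or by one that agrees with it away from the boundaries of its linear regions. We show that these two requirements lead to very different depths. For every $L\ge3$, we construct a convex Lipschitz function that is computed by $L$ hidden layers of quadratic size with bounded weights, but needs exponentially many units with $L-1$ hidden layers and arbitrary real weights. Yet all of these functions have global linear approximations whose depth is one absolute constant and whose size is polynomial and independent of the accuracy. The gap remains superpolynomial for all depths $o(n/\log n)$, where $n$ is the input dimension. A second function has approximations with only two hidden layers, while its equivalent networks of polynomial size need $\Omega(n/\log n)$ layers. Conversely, when the breakpoints of a function lie on polynomially many hyperplanes, a threshold circuit for its gradient can be made into an exact network using two more layers and one maximum of $n+1$ numbers.

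## 1 Introduction

Deep neural networks (DNNs) with rectified linear units (ReLUs) compute continuous piecewise linear functions, and each such function has many representations. Kumar, Serra and Ramalingam [1] asked when a given network can be replaced by a shallower one. We use two of their notions, with the second stated for the unit box.

**Definition 1 (Equivalence).** Two networks are *equivalent on* $D\subseteq\mathbb R^n$ if their outputs coincide at every point of $D$.

**Definition 2 (Global Linear Approximation).** A network $\mathrm{DNN}_2$ is a *global linear approximation* of $\mathrm{DNN}_1$ with radius $\epsilon$ if their outputs coincide at every $p\in[-1,1]^n$ such that the activation pattern of $\mathrm{DNN}_1$ is constant on the open $\ell_\infty$-ball of radius $\epsilon$ around $p$.

Definition 2 looks only slightly weaker than Definition 1. It allows no error at all outside a set whose volume tends to zero with $\epsilon$. Two hidden layers always suffice for approximation [1], and they are now known to suffice for equivalence [5]. Both constructions have exponential size. This leaves a basic question: at polynomial size, does equivalence need more depth than approximation?

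Our main result (Theorem 1) is that an entire exponential depth hierarchy lies between the two notions. Among convex functions that have polynomial-size approximations of one fixed depth, every additional hidden layer can reduce the size of an equivalent network exponentially. These functions have only polynomially many pieces along any line, so the hierarchy is not explained by oscillation.

Two further results delimit this phenomenon. Theorem 2 shows that a nearly linear gap in depth already occurs when the approximations have the two hidden layers used in [1]. Theorem 3 shows that, for functions with few breakpoint hyperplanes and easily computed gradients, the only possible obstacle to constant depth is the maximum function.

## 2 Related Work

Arora et al. [2], building on Wang and Sun [19], showed that logarithmic depth suffices for every continuous piecewise linear function. Hertrich et al. [3] conjectured that this bound is tight, and Bakaev et al. [4] refuted the conjecture. Brunck et al. [5] then proved that two hidden layers suffice, and Zimmermann [6] obtained size $2^{O(n\log n)}$ for the maximum of $n$ numbers. Any hierarchy beyond two hidden layers must therefore concern size.

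Counting pieces along a line gives lower bounds at all depths, both for networks [2, 7] and for parallel algorithms with branching [14]. It requires a target with many pieces on some line. The closest work to ours is that of Safran [9]. He proves an exponential $L_2$ hierarchy between adjacent depths using parameters of exponential scale. He also proves an exact separation between three and two hidden layers for a target with a polynomial Lipschitz constant. Theorem 1 gives such a separation at every depth, with targets that are also convex and approximable at constant depth. For well-behaved targets, approximation lower bounds at higher depths face barriers from circuit complexity [11].

Several works already distinguish exact from approximate representation. The functions of a fixed architecture need not form a closed set [18]. The maximum has shallow approximations [12], and its exact computation needs superlinear width at every fixed depth [8]. Krishnan and Mossel [10] prove depth lower bounds for Boolean inputs and real outputs, where the hardness lies in the precision of the output. Our functions have short rational coefficients, and the hardness lies in how their linear regions meet.

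We borrow several ideas. Removing a layer by moving to a point where it acts linearly is used in [8, 12], and removing biases is used in [3, 8]. Our last induction step is the known impossibility of computing a maximum of three numbers with one hidden layer [13]. Selection by large penalties comes from [1], and digit extraction from [17]. The use of $n+1$ attempts, one of which always succeeds, is analogous to the coverings in Kolmogorov's superposition theorem. The new ingredient is to let inputs of small magnitude select linear forms in inputs of large magnitude. An approximation can make all these selections at once, whereas an equivalent network cannot.

## 3 Notations and Preliminaries

Let $\rho(a)=\max(0,a)$ and $\operatorname{clip}(a)=\rho(a)-\rho(a-1)$. A hidden unit applies $\rho$ to its *pre-activation*, an affine function of the inputs and of units in earlier layers. The output is affine in the inputs and the units. The *size* of a network is its number of hidden units. Its *activation pattern* at a point is the set of units with positive pre-activation there.

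We thus allow skip connections, which strengthens our lower bounds. Removing them from a network with $L$ hidden layers and $U$ units preserves its depth and leaves at most $L(U+2n)$ units.

Absolute values, pairwise maxima and pairwise minima take one hidden layer. So does
$$\max(|a|,|b|)=\tfrac12\big(|a+b|+|a-b|\big).\tag{1}$$
A *threshold gate* maps bits $b$ to $\mathbf 1[w\cdot b\ge\theta]$, where $w$ and $\theta$ may be taken integral. On bits it equals $\operatorname{clip}(w\cdot b-\theta+1)$.

**Local networks.** If $F$ is continuous and piecewise linear, then $F(p+h)=F(p)+F'_p(h)$ for all small $h$, where $F'_p$ is the directional derivative. For a pre-activation $a$, the derivative of $\rho(a)$ at $p$ is $a'_p$ if $a(p)>0$, zero if $a(p)<0$, and $\rho(a'_p)$ if $a(p)=0$. Induction over the units gives the following local version of the removal of stable units in [1].

**Lemma 1.** *Given a network for $F$, a network for $F'_p$ is obtained by dropping all biases, deleting the units with negative pre-activation at $p$, and replacing those with positive pre-activation by the linear combinations that they read. In particular, $F'_p$ depends only on the signs in $\{-,0,+\}$ of the pre-activations at $p$.*

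## 4 An Exponential Hierarchy among Convex Functions

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $L\ge3$ and $m\ge2$, and put $K=L-2$ and $n=K(2m+1)+1$. There is a convex, positively homogeneous function $f:\mathbb R^n\to\mathbb R$, which is $(m+1)$-Lipschitz for the $\ell_1$-norm and has $O(n^3)$ pieces along every line, such that:*

*(a) $f$ is computed by a network $\mathrm{DNN}_1$ with $L$ hidden layers, $O(n^2)$ units, no biases, and weights of magnitude at most $c$.*

*(b) For every $\epsilon>0$, $\mathrm{DNN}_1$ has a global linear approximation of radius $\epsilon$ with at most $c$ hidden layers and $n^c$ units.*

*(c) Every network with at most $L-1$ hidden layers and arbitrary real weights that is equivalent to $\mathrm{DNN}_1$ on a neighborhood of the origin has at least $2^m/(2mK)$ units.*

For fixed $L$, the bound in (c) is $2^{\Omega(n)}$. It is superpolynomial whenever $L=o(n/\log n)$. Clipping the networks in (b) to the range of $f$ makes them converge to $f$ in $L_q([-1,1]^n)$ for every finite $q$.

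**Construction.** The inputs are $x\in\mathbb R^{Km+1}$ and $y_k=(t_k,z_k)\in\mathbb R\times\mathbb R^m$ for $k=1,\dots,K$. Coordinates are indexed from zero. For $\sigma\in\{0,1\}^m$, define
$$P_\sigma(T)=T^m+\sum_{j<m}\sigma_jT^j,\qquad (M_\sigma v)_i=v_{i+m}+\sum_{j<m}\sigma_jv_{i+j}.$$
The linear map $M_\sigma$ sends $\mathbb R^d$ onto $\mathbb R^{d-m}$, and its rows are the coefficient vectors of the polynomials $T^iP_\sigma$. Let
$$A_\sigma(z)=\sum_{j<m}(2\sigma_j-1)z_j,\qquad B(t,z)=\sum_{j<m}\max(|z_j|,|t|)-\frac t2,\qquad \gamma=\frac1{(m+1)^2}.$$
Start with $f_{K+1}(v)=|v|$ on $\mathbb R$. For $k=K,\dots,1$ and $v\in\mathbb R^{(K-k+1)m+1}$, put $N_k(v)=\|v\|_1+\sum_{i>k}\|y_i\|_1$ and
$$f_k(v,y_k,\dots,y_K)=\max\Big\{B(y_k)+2N_k(v),\ \max_\sigma\big[A_\sigma(z_k)+\gamma f_{k+1}(M_\sigma v,y_{k+1},\dots,y_K)\big]\Big\}.\tag{2}$$
The function in Theorem 1 is $f=f_1(x,y_1,\dots,y_K)$.

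In (2), only the vector $\sigma$ given by the signs of $z_k$ can matter. An approximation reads all these signs at once and multiplies the corresponding polynomials. An equivalent network must also be correct around each of the exponentially many subspaces $\ker M_\sigma$. If the network is small, then at a suitable point of one of these subspaces, the first layer that reads $v$ acts linearly. At that point it computes $f_{k+1}$ with one layer fewer. The proof is in Appendix A.

## 5 A Separation from 2-Hidden-Layer Approximations

If we give up convexity and adjacent depths, the approximations can have two hidden layers. For $x\in\mathbb R$ and $z=(z_1,\dots,z_n)$, let
$$g(x,z)=\rho\Big(\min_j|z_j|-\Big|x-\sum_{j:\,z_j>0}2^{-j}\Big|\Big).$$
Every gradient of $g$ has entries in $\{0,\pm1\}$, at most two of them nonzero.

**Theorem 2.** *The function $g$ has $O(n^2)$ pieces along every line. It is computed by a network with $O(n)$ units that has, for every radius $\epsilon>0$, a global linear approximation with two hidden layers and $O(n^2)$ units. Every network with $L$ hidden layers that computes $g$ on $[-1,1]^{n+1}$ has at least $L(2^{n/L}-1)$ units.*

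Hence equivalent networks of polynomial size have depth $\Omega(n/\log n)$. The proof, in Appendix B, considers the line $z=0$. Although $g$ vanishes identically there, its local networks must change exponentially often along that line.

## 6 Equivalent Transformations with Few Hyperplanes

Both examples have breakpoints on exponentially many hyperplanes. We now consider the opposite case.

Let $\ell_1,\dots,\ell_s$ be nonconstant affine functions with distinct zero sets. Let $f$ be continuous, and affine on each cell of this arrangement. A *gradient circuit* for $f$ is a threshold circuit with inputs $b_i=\mathbf 1[\ell_i(x)>0]$ and gates $b_{s+1},\dots,b_{s+S}$, together with real vectors $c_k$, such that off the hyperplanes
$$\nabla f(x)=c_0+\sum_{k=1}^{s+S}b_kc_k .$$

**Theorem 3.** *If $f:\mathbb R^n\to\mathbb R$ has a gradient circuit with $s$ inputs, $S$ gates and depth $D$, then*
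$$f=\max(F_0,\dots,F_n),$$
*where each $F_r$ is computed by a network with $D+2$ hidden layers and at most $3s^2+4sS$ units.*

The proof is in Appendix C. The outer maximum can be computed by a tree of the two-hidden-layer networks of [6] with fan-in $\Theta(\log n/\log\log n)$. Thus $f$ has an exact network of size polynomial in $n$, $s$ and $S$, with $D+O(\log n/\log\log n)$ hidden layers.

The maximum itself has a gradient circuit of depth one on the hyperplanes $x_i=x_j$. Therefore all functions with polynomial-size, constant-depth gradient circuits have exact networks of polynomial size and constant depth if and only if the maximum does.

## 7 Discussion

We have shown that shallow approximate transformations do not imply shallow equivalent ones, even when their size does not grow with the accuracy. Since the functions in Theorem 1 are support functions of polytopes, this also applies to networks that compute the optimal value of a linear program. A bounded number of rounds of sign tests can evaluate such a function even though every small ReLU network for it is almost linearly deep.

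Our hard functions are designed for the purpose, and we have not optimized the constant depth in Theorem 1(b). We also do not settle whether the maximum of $n$ numbers has exact networks of polynomial size and constant depth. By Theorem 3, a positive answer would extend to every function with a polynomial-size, constant-depth gradient circuit.

## References

[1] A. Kumar, T. Serra, S. Ramalingam. Equivalent and approximate transformations of deep neural networks. arXiv:1905.11428, 2019.

[2] R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.

[3] C. Hertrich, A. Basu, M. Di Summa, M. Skutella. Towards lower bounds on the depth of ReLU neural networks. NeurIPS, 2021.

[4] E. Bakaev, F. Brunck, C. Hertrich, J. Stade, A. Yehudayoff. Better neural network expressivity: subdividing the simplex. Preprint, 2025.

[5] F. Brunck, C. Hertrich, K. Rueß, J. Stade, A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

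[6] J. P. Zimmermann. Two hidden layers suffice: the caterpillar net. arXiv:2610.26795, 2026.

[7] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

[8] I. Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026.

[9] I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

[10] N. Krishnan, E. Mossel. Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540, 2026.

[11] G. Vardi, O. Shamir. Neural networks with small weights and depth-separation barriers. NeurIPS, 2020.

[12] I. Safran, D. Reichman, P. Valiant. How many neurons does it take to approximate the maximum? SODA, 2024.

[13] A. Mukherjee, A. Basu. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. Preprint, 2017.

[14] K. Mulmuley. Lower bounds in a parallel model without bit operations. SIAM J. Comput., 1999.

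[15] W. Hesse, E. Allender, D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. J. Comput. Syst. Sci., 2002.

[16] L. van den Dries. *Tame Topology and O-minimal Structures*, Chapter 4. Cambridge University Press, 1998.

[17] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation, 1998.

[18] P. Petersen, M. Raslan, F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. Found. Comput. Math., 2021.

[19] S. Wang, X. Sun. Generalization of hinging hyperplanes. IEEE Trans. Inf. Theory, 2005.

[20] V. Shoup. *A Computational Introduction to Number Theory and Algebra*, 2nd ed., Chapter 19. Cambridge University Press, 2009.

## Appendix A: Proof of Theorem 1

### A.1 Properties of the function

By induction in (2), every $f_k$ is convex, piecewise linear and positively homogeneous. Call the first term of (2) the *base* and the term indexed by $\sigma$ the *branch* $\sigma$. We claim that
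$$0\le f_k\le(m+1)\,\|(v,y_k,\dots,y_K)\|_1.\tag{3}$$
This holds for $f_{K+1}$. If it holds for $f_{k+1}$, then
$$0\le\gamma f_{k+1}(v',y_{k+1},\dots,y_K)\le N_k(v)\qquad\text{whenever }\|v'\|_1\le(m+1)\|v\|_1.\tag{4}$$
In particular, (4) applies to $v'=M_\sigma v$. Together with $0\le B(t,z)\le\|z\|_1+(m+1)|t|$ and $A_\sigma(z)\le\|z\|_1$, it gives (3) for $f_k$. Since $f$ is subadditive, (3) also gives the Lipschitz bound.

For each $j$ we have $B(t,z)\ge\sum_{i\ne j}|z_i|$. Thus, for every $v'$ as in (4),
$$\big[A_\sigma(z_k)+\gamma f_{k+1}(v',\dots)\big]-\big[B(y_k)+2N_k(v)\big]\ \le\ \min_j\,(2\sigma_j-1)z_{k,j}-N_k(v).\tag{5}$$
Let $\sigma(z)=(\mathbf 1[z_j>0])_j$. By (5), only the branch $\sigma(z_k)$ can exceed the base. Put $v_1=x$ and $v_{k+1}=M_{\sigma(z_k)}v_k$. Since $A_{\sigma(z)}(z)=\|z\|_1$, unrolling (2) gives
$$f=\max(G_1,\dots,G_{K+1}),\tag{6}$$
where
$$G_k=\sum_{i<k}\gamma^{i-1}\|z_i\|_1+\gamma^{k-1}\big(B(y_k)+2N_k(v_k)\big)\quad(k\le K),$$
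$$G_{K+1}=\sum_{i\le K}\gamma^{i-1}\|z_i\|_1+\gamma^K|v_{K+1}|.$$

At most $Km$ points cut any line into intervals on which all $\sigma(z_k)$ are constant. On such an interval, each $G_k$ is convex with $O(n)$ pieces, so $f$ is a maximum of $O(Kn)$ affine functions. Hence $f$ has $O(n^3)$ pieces on the line.

### A.2 The equivalent network

Define
$$\widetilde M(v,z)_i=v_{i+m}+\sum_{j<m}\big(\rho(z_j+v_{i+j})-\rho(z_j)\big).$$
We always have $\|\widetilde M(v,z)\|_1\le(m+1)\|v\|_1$. If $\min_j|z_{k,j}|\ge N_k(v)$, then $\widetilde M(v,z_k)=M_{\sigma(z_k)}v$. Otherwise, (5) shows that the branch $\sigma(z_k)$ is at most the base with either of these vectors as $v'$. In both cases,
$$f_k=\max\big\{B(y_k)+2N_k(v),\ \|z_k\|_1+\gamma f_{k+1}(\widetilde M(v,z_k),y_{k+1},\dots,y_K)\big\}.$$
So (6) remains valid if we use $\tilde v_1=x$ and $\tilde v_{k+1}=\widetilde M(\tilde v_k,z_k)$. Call the resulting terms $\widetilde G_k$.

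The first layer computes all $|t_k|$, $|z_{k,j}|$ and $B(y_k)$, using (1). The vector $\tilde v_k$ is available after $k-1$ layers, and $\widetilde G_k$ after $k$ layers. Put $R_1=\widetilde G_1$ and $R_k=\widetilde G_k+\rho(R_{k-1}-\widetilde G_k)$. Then $R_k$ is available after $k+1$ layers, so $f=R_{K+1}$ takes $K+2=L$ layers.

Each value of $k$ contributes $O(mn)$ units, for a total of $O(n^2)$. The displayed formulas use no biases and only bounded weights. This network is $\mathrm{DNN}_1$, and (a) follows.

### A.3 The approximation

Let $p\in[-1,1]^n$, and suppose that the activation pattern of $\mathrm{DNN}_1$ is constant on the open ball $Q$ of radius $\epsilon$ around $p$. Then $f$, all $|z_{k,j}|$ and all $B(y_k)$ are affine on $Q$. In particular, $|z_{k,j}|\ge\epsilon$ at $p$, and the vectors $\sigma(z_k)$ are constant on $Q$.

We first show that the maximum in (6) is attained with a margin. Suppose $G_k(p)=f(p)$. The function $G_k-f$ is convex and nonpositive on $Q$ and vanishes at the center, so it vanishes on $Q$. For $k'\ne k$, put $i=\min(k,k')$. As a function of $t_i$ alone, $G_k-G_{k'}$ equals $\pm\gamma^{i-1}B(y_i)$ plus a constant. The slope of $B$ in $t_i$ belongs to $\mathbb Z+\frac12$. Since $G_k-G_{k'}\ge0$ on $Q$, we obtain
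$$G_k(p)-G_{k'}(p)\ge\delta:=\gamma^K\epsilon/2.$$

The following steps are exact at every such $p$.

1. Compute the bits $\sigma(z_k)_j=\operatorname{clip}(z_{k,j}/\epsilon)$.
2. Compute the binary digits of the coefficients $q_{k,j}$ of $\prod_{i<k}P_{\sigma(z_i)}$. These coefficients are integers in $[0,(m+1)^K]$. They can therefore be read from the value of the product at the least power of two exceeding $(m+1)^K$. Iterated integer multiplication has threshold circuits of polynomial size and constant depth [15], which we simulate gate by gate.
3. Compute $(v_k)_i=\sum_jq_{k,j}x_{i+j}$. For a digit $b\in\{0,1\}$ and $a\in[-1,1]$, use $ba=\rho(a+2b-1)-b$.
4. Compute all $G_k$, which lie in $[0,C]$ for $C=(m+1)n$. Output
$$\sum_k\rho\Big(G_k-\frac C\delta\sum_{k'}\rho(G_{k'}-G_k)\Big).$$

In the last sum, the maximizing term equals $f(p)$ and all others vanish. The depth is an absolute constant, the size is polynomial in $n$, and only the weights depend on $\epsilon$. This proves (b).

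### A.4 The lower bound

For a network with inputs $(v,y)$, we only count the layers that process $v$. Say that it has *$v$-depth at most $d$* if its units can be assigned levels in $\{0,\dots,d\}$ such that:

- a unit of level $0$ reads only $y$ and other units of level $0$;
- a unit of level $l\ge1$ reads only $v$, $y$ and units of lower level.

The operations of Lemma 1 preserve this assignment. If no unit of level 1 has zero pre-activation at $p$, then all these units disappear, and the local network at $p$ has $v$-depth at most $d-1$.

Suppose that a network with at most $K+1$ hidden layers and $U<2^m/(2mK)$ units computes $f$ near the origin. By homogeneity, its local network at the origin computes $f_1$ everywhere, with $v$-depth at most $K+1$. We show by induction that, for $k\le K$, the function $f_k$ has a network with at most $U$ units and $v$-depth at most $K+2-k$.

**Choosing a branch.** Take such a network for $f_k$. A unit of level 1 has pre-activation $w\cdot v+\psi(y)$ for some function $\psi$. We may assume $w\ne0$, since otherwise the unit can be moved to level 0.

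Identify $w$ with the polynomial $\sum_iw_iT^i$, which has degree at most $Km$. If $w$ vanishes on $\ker M_\sigma$, then it is a combination of the rows of $M_\sigma$, and so $P_\sigma$ divides it.

At least $2^m/(2m)$ of the polynomials $P_\sigma$ are irreducible modulo 2 [20]. These are distinct monic irreducible polynomials over $\mathbb Q$, so they are pairwise coprime, also over $\mathbb R$. At most $K$ of them divide any given $w$. Since $UK<2^m/(2m)$, we can fix one such $P_\sigma$ for which no $w$ of level 1 vanishes on $\ker M_\sigma$.

Let $y^*$ be given by $y_k=(1,2\sigma-\mathbf 1)$ and $y_i=0$ for $i>k$. Each unit of level 1 defines a proper affine hyperplane
$$\{a\in\ker M_\sigma:\ w\cdot a+\psi(y^*)=0\}\tag{7}$$
of $\ker M_\sigma$. At $p=(a,y^*)$ with $a\in\ker M_\sigma$, the base equals $m-\frac12+2\|a\|_1$ and the branch $\sigma$ equals $m$. By (5), no other branch exceeds the base near $p$.

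**The step for $k<K$.** Choose $a\in\ker M_\sigma$ with $\|a\|_1<\frac14$ that avoids all hyperplanes (7). Near $p$ we then have
$$f_k=A_\sigma(z_k)+\gamma f_{k+1}(M_\sigma v,y_{k+1},\dots,y_K).$$
Since $M_\sigma a=0$ and $f_{k+1}$ is positively homogeneous, the same formula gives $(f_k)'_p$. The local network at $p$ computes it with one level fewer. Set $y_k=0$, substitute $v=Rv'$ for a right inverse $R$ of $M_\sigma$, and divide the output by $\gamma$. This gives the required network for $f_{k+1}$.

**The last step.** For $k=K$, the network has $v$-depth at most 2, and $\ker M_\sigma$ is the hyperplane $a_m=-\sum_{j<m}\sigma_ja_j$ in $\mathbb R^{m+1}$. Irreducibility and $m\ge2$ imply $\sigma\ne0$. The coordinates $a_0,\dots,a_{m-1}$ are free, so the kernel meets at least $2^m$ open orthants.

Each such orthant, with sign vector $s$, defines an affine hyperplane $\{a:s\cdot a=\frac14\}$ of the kernel. These hyperplanes are distinct, because $s'\cdot a<s\cdot a$ whenever $a$ lies in the open orthant of $s$ and $s'\ne s$. As $U<2^m$, one of them differs from all the hyperplanes (7). Choose $a$ on it, inside its open orthant and outside all hyperplanes (7).

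At $p=(a,y^*)$, the base and the branch $\sigma$ both equal $m$. Hence
$$(f_K)'_p(h,0)=\max\big(2s\cdot h,\ \gamma|M_\sigma h|\big).$$
The local network has $v$-depth at most 1 and no biases. Its units of level 0 vanish at $y=0$, so this function is computed by one hidden layer without biases. The forms $s\cdot h$ and $M_\sigma h$ are linearly independent, since $M_\sigma\neq0$ and $M_\sigma a=0\ne s\cdot a$. Thus $u(\alpha,\beta)=\max(\alpha,|\beta|)$ is also computed by one hidden layer without biases.

Because $\rho(r)-\rho(-r)=r$, the function $u(\alpha,\beta)-u(-\alpha,-\beta)$ must then be linear. But its values at $(1,0)$, $(0,1)$ and $(1,1)$ are $1$, $0$ and $0$. This contradiction proves (c). $\square$

## Appendix B: Proof of Theorem 2

Write $b_\sigma=\sum_j2^{-j}\sigma_j$, $\mu=\min_j|z_j|$ and $\phi=x-b_{\sigma(z)}$, so that $g=\rho(\mu-|\phi|)$. Any line splits into at most $n+1$ intervals on which $\sigma(z)$ is constant. On each of them, $\mu-|\phi|$ is a minimum of $2n$ affine functions. This gives $O(n^2)$ pieces.

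**The equivalent network.** Let $\eta=2^{-n-2}$. Splitting the interval from $|\phi|$ to $\mu$ at $\eta$ gives
$$g=\rho\big(\mu-\max(|\phi|,\eta)\big)+\rho\big(\min(\mu,\eta)-|\phi|\big).\tag{8}$$
We compute all $|z_j|$ and $\mu$ with $O(n)$ units. In the first term of (8), replace $\phi$ by $x-\sum_j2^{-j}\operatorname{clip}(z_j/\eta)$. The replacement equals $\phi$ if $\mu>\eta$, and otherwise the term is zero either way.

For the second term, put $r_0=x+2\eta$ and
$$d_j=\operatorname{clip}\big((r_{j-1}-2^{-j})/\eta\big),\qquad r_j=r_{j-1}-2^{-j}d_j.$$
If $|x-b_\sigma|\le\eta$, then $d=\sigma$. Indeed, once the earlier digits are correct, $r_{j-1}-2^{-j}$ is at least $\eta$ if $\sigma_j=1$ and is negative if $\sigma_j=0$. Define
$$e_j=\min(\rho(z_j),1-d_j)+\min(\rho(-z_j),d_j),$$
$$E=\rho\Big(\min(\mu,\eta)-\Big|x-\sum_j2^{-j}d_j\Big|-\sum_je_j\Big).$$
If $|\phi|<\eta$, then $d=\sigma(z)$ and all $e_j$ vanish, so $E$ equals the second term of (8). Conversely, if $E>0$, then $e_j<|z_j|$ and hence $e_j=|d_j-\sigma(z)_j|$ for every $j$. The triangle inequality then gives $|\phi|<\eta$. So for $|\phi|\ge\eta$ both $E$ and the second term are zero. The whole network has $O(n)$ units.

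**The approximation.** Suppose that the activation pattern is constant on a ball of radius $\epsilon$. Then all $|z_i|$ and $\mu$ are affine on it, and $\mu=|z_j|$ there for one fixed $j$. At the center, $|z_i|\ge\epsilon$ for all $i$, and $|z_i|-|z_j|\ge2\epsilon$ for $i\ne j$. By (1), one hidden layer of $O(n^2)$ units computes all $|z_k|$ as well as
$$\tilde\phi=x-\sum_i2^{-i}\operatorname{clip}(z_i/\epsilon),\qquad \pi_k=\frac2\epsilon\sum_i\big(\max(|z_i|,|z_k|)-|z_i|\big).$$
The second layer and the output compute
$$\sum_k\Big[\rho(\tilde\phi+|z_k|-\pi_k)-2\rho(\tilde\phi-\pi_k)+\rho(\tilde\phi-|z_k|-\pi_k)\Big].$$
At a center in $[-1,1]^{n+1}$, we have $\tilde\phi=\phi$ and $|\phi|+|z_k|\le3$. Moreover, $\pi_j=0$ and $\pi_k\ge4$ for $k\ne j$. Only the term $k=j$ remains, and it equals $\rho(\mu-|\phi|)$.

**The lower bound.** Consider a network for $g$ with widths $n_1,\dots,n_L$, on the segment $z=0$, $0<x<1$. We subdivide the segment layer by layer. On an open interval where the earlier units are affine, each pre-activation of layer $l$ is affine, so it either vanishes identically or has at most one zero. Thus at most $\prod_l(n_l+1)-1$ points cut the segment into open intervals on which every pre-activation has a constant sign in $\{-,0,+\}$. By Lemma 1, the function $g'_{(x,0)}$ is the same throughout each of these intervals.

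On the other hand, $g'_{(x,0)}(0,2\sigma-\mathbf 1)$ equals $1$ if $x=b_\sigma$ and $0$ otherwise. Each of the $2^n-1$ nonzero numbers $b_\sigma$ must therefore be a cut point. Hence $\prod_l(n_l+1)\ge2^n$, and the inequality of arithmetic and geometric means gives $\sum_ln_l\ge L(2^{n/L}-1)$. $\square$

## Appendix C: Proof of Theorem 3

Let $\mathcal P$ be the set of ordered pairs $(i,j)$ whose hyperplanes are not parallel.

**Integrating along a ray.** Fix $u\in\mathbb R^n$ with $\lambda_i=\nabla\ell_i\cdot u\ne0$ for all $i$. Put $t_i=-\ell_i(x)/\lambda_i$ and $\tau_i=\rho(t_i)$, so that $\ell_i(x+tu)=\lambda_i(t-t_i)$. For large $t$, the point $x+tu$ lies in a cell that does not depend on $x$. Let $A$ be the affine function that equals $f$ on this cell.

Consider the dense open set of $x$ for which the $t_i$ are distinct and nonzero. For such $x$,
$$f(x)=A(x)+\sum_iJ_i\tau_i,\tag{9}$$
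where $J_i$ is the jump in the slope of $t\mapsto f(x+tu)$ at $t_i$. Let $b^{i,+}$ and $b^{i,-}$ be the values in the circuit just after and just before this crossing. Then
$$J_i=\sum_{k\ge1}(c_k\cdot u)\big(b_k^{i,+}-b_k^{i,-}\big).$$
The input bits are $b_j^{i,\pm}=\mathbf 1[\lambda_j(t_i-t_j)>0]$ for $j\ne i$ and $b_i^{i,\pm}=\mathbf 1[\pm\lambda_i>0]$. They do not depend on $x$ unless $(i,j)\in\mathcal P$.

**Running the circuit at scale $\tau_i$.** Fix $H>0$. For a constant input bit, put $\beta_j^{i,\pm}=\tau_ib_j^{i,\pm}$. For $(i,j)\in\mathcal P$, put
$$\beta_j^{i,\pm}=\min\big(\tau_i,\ H\rho(\operatorname{sgn}(\lambda_j)(t_i-t_j))\big).$$
For a gate $b_k=\mathbf 1[w\cdot b\ge\theta]$ with integral parameters, put
$$\beta_k^{i,\pm}=\rho\big(w\cdot\beta^{i,\pm}-(\theta-1)\tau_i\big)-\rho\big(w\cdot\beta^{i,\pm}-\theta\tau_i\big).$$
All these values lie in $[0,\tau_i]$. With $C=\sum_{k\ge1}|c_k\cdot u|$, define
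$$E_i=\sum_{k\ge1}(c_k\cdot u)\big(\beta_k^{i,+}-\beta_k^{i,-}\big),\qquad \pi_i=\sum_{j:(i,j)\in\mathcal P}\rho\big(2\tau_i-H|t_i-t_j|\big),$$
$$F^u=A+\sum_i(E_i-2C\pi_i).$$
The first layer has at most $s^2$ units and the second at most $2s^2$. The remaining $D$ layers have $4sS$ units in total.

Fix $i$. If $H|t_i-t_j|\ge\tau_i$ for all $j$ with $(i,j)\in\mathcal P$, then $\beta^{i,\pm}=\tau_ib^{i,\pm}$ by induction over the gates, and $E_i=J_i\tau_i$. Otherwise $\pi_i\ge\tau_i$, and so $E_i-2C\pi_i\le-C\tau_i\le J_i\tau_i$. By (9), $F^u(x)\le f(x)$. Equality holds provided that
$$H|t_i-t_j|\ge2|t_i|\qquad\text{for all }(i,j)\in\mathcal P.\tag{10}$$

**Choosing $n+1$ directions.** If $\mathcal P$ is empty, one direction suffices. Otherwise let $\omega(a)=a/(1+|a|)$, and let $Y_0$ be the closure of the image of
$$x\mapsto\big(\omega(\ell_j(x)/\ell_i(x))\big)_{(i,j)\in\mathcal P}$$
on the complement of the hyperplanes.

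We use two standard facts about semialgebraic sets [16]. Images and closures do not increase dimension. In a set of dimension at most $d$, a coordinate function has only finitely many nonempty fibers of dimension $d$. By the first fact, $Y_0$ is a compact semialgebraic set of dimension at most $n$.

Suppose that $\dim Y_r\le n-r$. Choose $u_r$ with all $\lambda_i\ne0$ such that, for every $(i,j)\in\mathcal P$, the number $\kappa^r_{ij}=\omega(\lambda_j/\lambda_i)$ avoids the finitely many values whose fibers in $Y_r$ have dimension $n-r$. This is possible because each such value excludes at most a hyperplane of directions. Put
$$Y_{r+1}=\{y\in Y_r:\ y_{ij}=\kappa^r_{ij}\text{ for some }(i,j)\in\mathcal P\}.$$
Then $\dim Y_{r+1}\le n-r-1$, so $Y_{n+1}$ is empty.

By compactness, $\max_r\min_{(i,j)}|y_{ij}-\kappa^r_{ij}|\ge\eta$ on $Y_0$ for some $\eta>0$. Since $\omega$ is 1-Lipschitz, every $x$ off the hyperplanes has a direction $u_r$ for which
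$$\Big|\frac{t_j}{t_i}-1\Big|=\Big|\frac{\lambda_i}{\lambda_j}\Big|\cdot\Big|\frac{\ell_j(x)}{\ell_i(x)}-\frac{\lambda_j}{\lambda_i}\Big|\ge\eta\,\Big|\frac{\lambda_i}{\lambda_j}\Big|\qquad\text{for all }(i,j)\in\mathcal P.$$
For $H$ large enough, independently of $x$, this implies (10). Hence $f=\max_rF^{u_r}$ on a dense set, and by continuity on all of $\mathbb R^n$. $\square$
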